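# Sum–Product Barrier for Quantum Ridgelet Transform: Which Narrow Lottery Tickets Can Be Sampled

Claude

*Autonomous unpublished manuscript*

## Abstract

The quantum ridgelet transform (QRT) of Yamasaki et al. selects the hidden nodes of a shallow network over $\mathbb Z_P^D$, with $P$ prime, by sampling. Its runtime is polylogarithmic in the precision $P$, but the width guaranteed for the sampled network is of order at least $P$. We study when the width can also be polylogarithmic, for squared error under uniform inputs.

We prove a lower bound for every activation function, ridgelet function and input state, with unrestricted output weights. In expectation and up to an additive $\epsilon$, $N$ independently sampled nodes approximate a target no better than $\mathrm{poly}(N/\epsilon)$ characters do, provided this number is at most $\sqrt P$. Here a character is a plane wave or a centered multiplicative character of an affine form.

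For one-neuron targets we prove a converse. Thus $\mathrm{polylog}(P)$ sampled nodes achieve every constant accuracy if and only if $\mathrm{polylog}(P)$ characters approximate the activation to every constant accuracy. With a ridge penalty, the lower bound extends to adaptive uses of QRT. On average over affine changes of coordinates, the penalized bound also covers every fixed single-copy measurement that outputs a node. The proofs use an uncertainty principle for the discrete ridgelet transform, which we derive from a sum–product estimate.

## 1. Introduction

One aim of quantum machine learning (QML) is to find small classical networks that are expensive to find classically. Motivated by the lottery ticket hypothesis (Frankle & Carbin, 2019), Yamasaki et al. (2023) considered networks

$$\sum_{j=1}^N w_j\,g\big((\boldsymbol a_j^\top\boldsymbol x-b_j)\bmod P\big),\qquad \boldsymbol x\in\mathbb Z_P^D .$$

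Their algorithm encodes the data in a quantum state, applies QRT, and measures to obtain a node $(\boldsymbol a_j,b_j)$. After $N$ repetitions, it fits the weights $w_j$ classically. Any nonconstant activation $g$ is allowed. If the state encoding the ridgelet function is efficiently preparable, QRT takes time $O(D\,\mathrm{polylog}\,P)$. Isogai et al. (2026) later gave a faster quantum sampler, and a classical sampler whose runtime is polynomial in the number of examples. Both samplers target the original distribution and inherit its width guarantee.

That guarantee does not share the mild dependence of QRT on $P$. No nonconstant node carries more than a $1/P$ fraction of a ridgelet spectrum, which forces the guaranteed width to be $\Omega(P)$ even for a one-neuron target (Sec. 3.1). We ask when a width of $\mathrm{polylog}(P)$ is possible, and whether another activation, input state or transform could enlarge the class of learnable targets.

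The answer involves two kinds of functions: plane waves, and multiplicative characters $\chi(\boldsymbol a^\top\boldsymbol x-b)$. Let $\sigma_n(f)$ be the squared distance from $f$ to the best combination of $n$ of them. For normalized mean-zero functions and uniform inputs, we prove the following.

1. (Sec. 2) If a set $A$ of nodes carries half of a ridgelet spectrum, then $\Omega(P^2/|A|)$ nodes of $A$ lie on one line.
2. (Sec. 3) For every activation and every $n\le\sqrt P$, the expected risk of $N$ independent QRT samples is at least $\sigma_n(f)-O(Nn^{-1/10})$. For a one-neuron target, the original sampler, with suitable smoothing, has expected risk at most $2\sigma_n(g)+O\big((n^4/N+n^6/\sqrt P)^{1/3}\big)$. Together these bounds classify the activations for which polylogarithmic width suffices on such targets.
3. (Sec. 4) With a ridge penalty, a similar lower bound holds for adaptive sampling. It also holds, on average over affine changes of coordinates, for any fixed single-copy measurement in place of QRT.

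**Contribution to QML with ridgelet sampling.** These results locate the possible quantum advantage of the method (Sec. 5). Without multiplicative structure in the ridgelet function, a polylogarithmic number of sampled nodes captures only the Fourier-sparse part of a target. For bounded targets, that part is classically learnable from queries. With multiplicative structure, QRT solves the shifted Legendre symbol problem. In this sense, the two abelian groups of the field account for everything that narrow ridgelet sampling learns.

For $D=1$, the discrete ridgelet transform is the finite wavelet transform of Flornes et al. (1994). Related uncertainty principles concern supports (Iosevich et al., 2016), variances (Levie & Sochen, 2017), and concentration for continuous wavelets (Abreu & Speckbacher, 2022). The closest mathematical antecedent is the theorem of Elekes (1997) that many rich lines in a grid must be parallel or concurrent. Petridis et al. (2022) proved a quantitative version over prime fields and deduced additive or multiplicative structure for the set defining the grid. Their energy bound is our main external ingredient. We transfer it to arbitrary quantum states, and then to spans of sampled neurons, which may be arbitrarily ill-conditioned.

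Our lower bounds concern algorithms whose hidden nodes are measurement outcomes. They do not cover algorithms that compute new nodes from several outcomes or that measure several copies jointly.

## 2. Uncertainty Principle for Discrete Ridgelet Transform

### 2.1. Formulation with Characters and Lines

We use the following conventions. The letter $C$ denotes positive absolute constants.

- $P$ is an odd prime and $e(z)=\exp(2\pi\mathrm iz/P)$. The space $L_D$ consists of mean-zero complex functions on $\mathbb Z_P^D$, with inner product $\langle f,f'\rangle=P^{-D}\sum_{\boldsymbol x}f(\boldsymbol x)\overline{f'(\boldsymbol x)}$.
- A **node** is an affine form $\theta(\boldsymbol x)=\boldsymbol a^\top\boldsymbol x-b$ with $\boldsymbol a\ne0$, and $\Theta$ is the set of nodes. For $g\in L_1$, the neuron $g\circ\theta$ lies in $L_D$ and has norm $\|g\|$. Forms with $\boldsymbol a=0$ give constants, which are orthogonal to $L_D$, so we discard them.
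- For $\varphi\in L_D$ and $r\in L_1$ of norm at most one, the **ridgelet distribution** is
$$p_{\varphi,r}(\theta)=P^{-1}|\langle\varphi,r\circ\theta\rangle|^2\le P^{-1}.\tag{1}$$
For unit norms, this is the outcome distribution of QRT with input state proportional to $\varphi$ and ridgelet function proportional to $r$.

Let $G$ be the group of maps $h(z)=tz-b$ on $\mathbb Z_P$ with $t\ne0$, and write $U_hg=g\circ h$. For $c\in\mathbb Z_P$, let $H_c$ be the stabilizer of $c$. Let $H_\infty$ be the group of translations, and set $h(\infty)=\infty$. Define

$$\mathcal B_\infty=\{e(vz):v\neq0\},\qquad 
\mathcal B_c=\Big\{\sqrt{\tfrac{P}{P-1}}\,\chi(z-c):\chi\ne1\Big\}\cup\Big\{\tfrac{P\mathbf 1[z=c]-1}{\sqrt{P-1}}\Big\}.$$

Here $\chi$ ranges over multiplicative characters, with $\chi(0)=0$. The last function, a spike at $c$, is the trivial character after centering and rescaling.

Fix a set $\Xi$ containing one nonzero linear form on $\mathbb Z_P^D$ from each proportionality class. Every node is uniquely $h\circ\xi$ with $h\in G$ and $\xi\in\Xi$. A **character ridge** is a function $\psi\circ\xi$ with $\xi\in\Xi$ and $\psi\in\mathcal B_c$, where $c\in\mathbb Z_P\cup\{\infty\}$. Those with $c=\infty$ are the plane waves. Put

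$$\sigma_n(f)=\min\{\operatorname{dist}(f,\operatorname{span}S)^2: S\text{ is a set of at most }n\text{ character ridges}\},$$

and define $\sigma_n^+(f)$ in the same way using only plane waves.

A **line with axis $(\xi,c)$** is a set of nodes
$$\Lambda=\{h_0\circ h\circ\xi:h\in H_c\},\qquad h_0\in G.\tag{2}$$
In the coordinates $(t,b)$ on $G$, these are the ordinary lines of the plane with the points $t=0$ removed. The vertical lines have $c=\infty$.

**Lemma 2.1 (Characters and lines).**

(i) *For $f,f'\in L_D$ and $g,g'\in L_1$,*
$$\frac1P\sum_{\theta\in\Theta}\langle f,g\circ\theta\rangle\overline{\langle f',g'\circ\theta\rangle}=\langle f,f'\rangle\overline{\langle g,g'\rangle}.\tag{3}$$

(ii) *Each $\mathcal B_c$ is an orthonormal basis of $L_1$. Its elements satisfy $U_h\psi=\omega_\psi(h)\psi$ for $h\in H_c$, with distinct characters $\omega_\psi$ of $H_c$. The inner product of two different character ridges has modulus at most $\mu:=\sqrt{3/P}$.*

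(iii) *If $\|\varphi\|,\|r\|\le1$, the line (2) satisfies*
$$p_{\varphi,r}(\Lambda)\le\min\Big\{\max_{\psi\in\mathcal B_c}|\langle\varphi,\psi\circ\xi\rangle|^2,\ \max_{\psi\in\mathcal B_{h_0(c)}}|\langle r,\psi\rangle|^2\Big\}.$$

These facts are standard, and (3) is a form of the reconstruction theorem of Yamasaki et al. (2023). Appendix A verifies them.

### 2.2. Concentration of Ridgelet Distributions on Lines

For $A\subseteq\Theta$, let $\ell(A)$ be the largest number of nodes of $A$ on one line. By (1), a set of constant probability has $\Omega(P)$ nodes. The next theorem describes the sets that come close to this size.

**Theorem 2.2 (Line uncertainty principle).** *For $\varphi\in L_D$ and $r\in L_1$ of norm at most one, and every $A\subseteq\Theta$,*
$$p_{\varphi,r}(A)\le C\left(\frac{|A|\,\ell(A)}{P^2}\right)^{1/4}.$$

The bound is attained up to a constant when $\varphi$ and $r$ are plane waves and $A$ is the vertical line supporting their distribution. We use the theorem through the following consequence: sampled nodes that avoid heavy lines are nearly orthogonal to any fixed function, whatever the activation.

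**Theorem 2.3 (Decorrelation away from heavy lines).** *Let $\varphi,u\in L_D$ and $r,g\in L_1$ have norm at most one. Suppose $\Omega\subseteq\Theta$ satisfies $p_{\varphi,r}(\Lambda\cap\Omega)\le\nu$ for every line $\Lambda$. Then*
$$\sum_{\theta\in\Omega}p_{\varphi,r}(\theta)\,|\langle u,g\circ\theta\rangle|^2\le C\nu^{1/3}.\tag{4}$$

The left side of (4) is symmetric in the pairs $(\varphi,r)$ and $(u,g)$, so the hypothesis may be imposed on either pair. Both theorems are proved in Appendix B.

## 3. Width of Sampled Winning Tickets

### 3.1. Setting for Ridgelet Sampling

Fix a target $f\in L_D$ and an activation $g\in L_1$, both of norm one. The **risk** of nodes $\theta_1,\dots,\theta_N$ is
$$\mathcal L=\min_{w\in\mathbb C^N}\Big\|f-\sum_jw_j\,g\circ\theta_j\Big\|^2.$$
A lower bound on $\mathcal L$ applies to every procedure for training the output layer. For real $f$ and $g$, real weights attain the minimum.

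We consider two classes of samplers, with a parameter $K\ge1$.

- A **$K$-ridgelet sampler** makes $N$ independent draws. Draw $j$ returns $\theta$ with probability $q_j(\theta)\le Kp_{\varphi_j,r_j}(\theta)$, and otherwise returns nothing. The functions $\varphi_j,r_j$ have norm at most one and may depend arbitrarily on $f$ and $g$.
- A **$K$-optimized sampler** is the special case in which all draws have the same law $q$, with $K^{-1}p_{f,g}\le q\le Kp_{f,g}$.

The algorithm of Yamasaki et al. samples with probability proportional to $|v(\theta)|^2/(|v(\theta)|^2+\Delta)$. Here $v$ is the rescaled weight vector of a ridge regression, and $\gamma=\sum|v(\theta)|^2$. This law is within a factor $K=1+\gamma/\Delta$ of $|v|^2/\gamma$. The vector $v$ is the ridgelet transform of reweighted data (Isogai et al., 2026, Eq. (8)). Their algorithm is therefore a $K$-ridgelet sampler for every dataset. For uniform data it is $K$-optimized, and the choice $\Delta=\gamma$ gives $K=2$.

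Their width bound (Theorem 4.2 and its proof) is at least a rank $N_0$ beyond which the sorted entries of $v$ have $\ell^1$ norm at most $\sqrt\epsilon$. For uniform data, (1) gives $\gamma\le N_0\gamma/P+\epsilon$. Hence that bound is at least $P/2$ whenever $\epsilon\le\gamma/2$.

### 3.2. Lower Bound for Every Activation Function

**Theorem 3.1 (Barrier for ridgelet sampling).** *For every target $f$, activation $g$, $K$-ridgelet sampler and integer $1\le n\le\sqrt P$,*
$$\mathbb E\,\mathcal L\ \ge\ \sigma_n(f)-C\,\frac{N\sqrt K}{n^{1/10}}.$$
*If also $|\langle r_j,\psi\rangle|^2\le1/n$ for all $j$ and all $\psi\in\mathcal B_c$ with $c\ne\infty$, then $\sigma_n(f)$ can be replaced by $\sigma_n^+(f)$.*

Small correlations between $f$ and the individual neurons would not prove this. Large weights can cancel the leading parts of nearly dependent neurons and amplify what remains.

We instead split each sampling distribution into a few heavy lines and a remainder. Theorem 2.3 handles the remainder. We then cover the draws on heavy lines by a larger uniform sample from those lines. For each axis, the span of this larger sample has an $H_c$-invariant law. Its expected projector is therefore diagonal in a character basis, regardless of conditioning. Appendix C gives the proof.

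### 3.3. Upper Bounds and Classification of Activation Functions

The original analysis collects every node of large weight, and so pays for whole lines. A few nodes from each line already suffice.

**Theorem 3.2 (Narrow tickets from the optimized distribution).** *Every $K$-optimized sampler satisfies the following for all $n\ge1$.*

(a) *For every target,*
$$\mathbb E\,\mathcal L\le\sigma_n^+(f)+\sigma_n^+(g)+Kn^2/N.$$

(b) *For a one-neuron target $f=g\circ\theta_*$,*
$$\mathbb E\,\mathcal L\le2\sigma_n(g)+C\left(\frac{Kn^4}{N}+\frac{n^6}{\sqrt P}\right)^{1/3}.$$

**Corollary 3.3 (Classification).** *Let $(g_P)$ be activations indexed by an unbounded set of primes. Let the targets be single neurons $g_P\circ\theta_P$, in any dimensions. The following statements are equivalent. Each is asserted for all sufficiently large $P$, and the polylogarithmic bounds may depend on $\epsilon$.*

1. *For every $\epsilon>0$, the sampler of Yamasaki et al. with uniform data and $\Delta=\gamma$ achieves $\mathbb E\,\mathcal L\le\epsilon$ with $N\le\mathrm{polylog}(P)$.*
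2. *For every $\epsilon>0$, some $K$-ridgelet sampler achieves $\mathbb E\,\mathcal L\le\epsilon$ with $N,K\le\mathrm{polylog}(P)$.*
3. *For every $\epsilon>0$, we have $\sigma_n(g_P)\le\epsilon$ for some $n\le\mathrm{polylog}(P)$.*

Thus, for one-neuron targets, changing the input state or the ridgelet function does not enlarge the class of usable activations. Appendix D proves both statements.

## 4. Extension to Adaptive Sampling and Other Quantum Transforms

One might try to avoid Theorem 3.1 by applying QRT to the current residual, or by designing a different transform. We rule out both for the penalized risk
$$\mathcal L_\lambda=\min_w\Big\{\Big\|f-\sum_jw_j\,g\circ\theta_j\Big\|^2+\lambda\sum_j|w_j|^2\Big\},\qquad\lambda>0 .$$
The penalty refers to our normalization, in which each neuron has mean square one. Theorem 3.2 remains valid for $\mathcal L_\lambda$ after replacing $K$ by $(1+\lambda)K$ in its bounds.

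**Theorem 4.1 (Barrier beyond independent uses of QRT).** *For $1\le n\le\sqrt P$, the bound*
$$\mathbb E\,\mathcal L_\lambda\ge\sigma_n(f)-\frac{CKN}{\lambda\,n^{1/3}}$$
*holds in each of the following settings.*

(a) *Conditionally on the past, draw $j$ has law at most $Kp_{\varphi_j,r_j}$, where $\varphi_j,r_j$ have norm at most one and are chosen adaptively.*

(b) *The target is $f\circ T$ for a uniformly random invertible affine map $T$ of $\mathbb Z_P^D$. Each node is the outcome of an arbitrary measurement on one copy of the state proportional to $\sum_{\boldsymbol x}f(T\boldsymbol x)|\boldsymbol x\rangle$. The $N$ measurements are fixed in advance and may depend on $f$ and $g$, but not on $T$. Here $K=1$, and the expectation includes $T$.*

For (b), averaging over $T$ turns any measurement into a mixture of ridgelet measurements, plus a part whose expected squared correlation with any fixed unit function is $O(1/P)$. The proof is in Appendix E.

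## 5. Consequences for Advantage of Quantum Ridgelet Transform

**ReLU and sigmoid.** Suppose the cyclic variation $\sum_z|g(z+1)-g(z)|$ is $O(1)$. This holds for the normalized ReLU and tanh in the experiments of Yamasaki et al. Summation by parts bounds the Fourier coefficient at $0<|v|<P/2$ by $O(1/|v|)$, so $\sigma_n^+(g)=O(1/n)$.

The Pólya–Vinogradov inequality bounds a nontrivial multiplicative character sum over an interval by $O(\sqrt P\log P)$ (Iwaniec & Kowalski, 2004). With summation by parts and $\|g\|_\infty=O(1)$, it gives $|\langle g,\psi\rangle|=O(\log P/\sqrt P)$ for $\psi\in\mathcal B_c$, $c\neq\infty$. For large $P$ and $n\le\sqrt P$, a $2$-optimized sampler therefore satisfies, for every target,
$$\sigma_n^+(f)-O(Nn^{-1/10})\ \le\ \mathbb E\,\mathcal L\ \le\ \sigma_n^+(f)+O(1/n+n^2/N).$$
For a sine wave or a single neuron, $O(\epsilon^{-3})$ nodes suffice by Theorem 3.2(a), independently of $P$ and $D$.

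**Comparison with classical queries.** Given value queries to $f$, a classical algorithm finds all Fourier coefficients of squared modulus at least $\tau$, with high probability, in time $\mathrm{poly}(D,\log P,\|f\|_\infty,1/\tau)$ (Akavia et al., 2003; Akavia, 2008).

Suppose a $K$-ridgelet sampler achieves expected risk $\epsilon$, and the second part of Theorem 3.1 applies with $n=\lceil(CN\sqrt K/\epsilon)^{10}\rceil$. Then $\sigma_n^+(f)\le2\epsilon$. Taking $\tau=\epsilon/n$ and estimating the coefficients yields a trigonometric polynomial of risk $O(\epsilon)$. The classical runtime is $\mathrm{poly}(D,\log P,\|f\|_\infty,N,K,1/\epsilon)$. No smoothness of the activation is needed here.

**Legendre activation.** Let $g$ be the normalized Legendre symbol and $f=g\circ\theta_*$. The $P-1$ nonzero multiples of $\theta_*$ all compute $\pm f$. One draw from $p_{f,g}$ thus gives zero risk with probability $1-1/P$. In particular, QRT solves the shifted Legendre symbol problem. That problem was first solved quantumly by van Dam et al. (2006), and we know of no classical algorithm for it with runtime $\mathrm{polylog}(P)$.

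Conversely, every network with this activation, $N\le\sqrt P/4$ nodes and risk below $1/2$ contains a multiple of $\theta_*$, and so reveals the shift. Otherwise, Lemma 2.1(ii) would bound the squared projection of $f$ on its neurons by $2N\mu^2<1/2$.

**An activation for which sampling fails.** Let $g\propto\sin(2\pi z^3/P)$ with $P>3$. Weil's bounds for additive and mixed character sums give $|\langle g,\psi\rangle|=O(P^{-1/2})$ for every character ridge (Iwaniec & Kowalski, 2004). By Lemma 2.1(ii), $\sigma_n(g)\ge1-O(n/P)$ for $n\le\sqrt P/4$. A one-neuron target then has expected risk $1-o(1)$ under every $K$-ridgelet sampler with $N\sqrt K=o(P^{1/20})$.

**Role of primality.** The barrier is false over $\mathbb F_{p^2}$. Take $f=g=(p\mathbf 1_{\mathbb F_p}-1)/\sqrt{p-1}$. Its mean modulus is $O(p^{-1/2})$ and its maximum modulus is $O(p^{1/2})$, so its correlation with every character or spike is $O(p^{-1/2})$. Yet the $p(p-1)$ affine maps of the subfield fix $g$, so one draw gives zero risk with probability $1-1/p$.

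## 6. Conclusion

Under uniform inputs, a polylogarithmic number of independently sampled ridgelet nodes captures only the part of a target that is sparse in additive and multiplicative characters. For one-neuron targets this condition is also sufficient, and the original sampler attains it. The exponents in our upper and lower bounds do not match, and the optimal ones remain open. It also remains open which further activations admit efficient algorithms that combine several measurement outcomes into one node.

## References

Abreu, L. D. and Speckbacher, M. Donoho–Logan large sieve principles for the wavelet transform. arXiv:2210.13056, 2022.

Akavia, A. *Learning Noisy Characters, Multiplication Codes, and Cryptographic Hardcore Predicates*. PhD thesis, MIT, 2008.

Akavia, A., Goldwasser, S., and Safra, S. Proving hard-core predicates using list decoding. *FOCS*, 2003.

Barron, A. R. Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Trans. Inf. Theory* 39, 1993.

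Bourgain, J. and Gamburd, A. Uniform expansion bounds for Cayley graphs of $SL_2(\mathbb F_p)$. *Ann. of Math.* 167, 2008.

Elekes, G. On linear combinatorics I. *Combinatorica* 17, 1997.

Flornes, K., Grossmann, A., Holschneider, M., and Torrésani, B. Wavelets on discrete fields. *Appl. Comput. Harmon. Anal.* 1, 1994.

Frankle, J. and Carbin, M. The lottery ticket hypothesis: Finding sparse, trainable neural networks. *ICLR*, 2019.

Holevo, A. S. *Probabilistic and Statistical Aspects of Quantum Theory*. North-Holland, 1982.

Iosevich, A., Liu, A., Mayeli, A., and Pakianathan, J. Wavelet decomposition and bandwidth of functions defined on vector spaces over finite fields. arXiv:1601.03473, 2016.

Isogai, N., Yamasaki, H., Sonoda, S., and Murao, M. Winning lottery tickets in neural networks via a quantum-inspired classical algorithm. arXiv:2605.13979, 2026.

Iwaniec, H. and Kowalski, E. *Analytic Number Theory*. AMS, 2004.

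Levie, R. and Sochen, N. Uncertainty principles and optimally sparse wavelet transforms. arXiv:1707.04863, 2017.

Petridis, G., Roche-Newton, O., Rudnev, M., and Warren, A. An energy bound in the affine group. *Int. Math. Res. Not.*, 2022. arXiv:1911.03401.

Rudnev, M. On the number of incidences between points and planes in three dimensions. *Combinatorica* 38, 2018.

Sarnak, P. and Xue, X. Bounds for multiplicities of automorphic representations. *Duke Math. J.* 64, 1991.

van Dam, W., Hallgren, S., and Ip, L. Quantum algorithms for some hidden shift problems. *SIAM J. Comput.* 36, 2006.

Yamasaki, H., Subramanian, S., Hayakawa, S., and Sonoda, S. Quantum ridgelet transform: Winning lottery ticket of neural networks with quantum computation. *ICML*, 2023. arXiv:2301.11936.

# Appendices

Appendices A and B prove the results of Sec. 2. Appendices C and D prove the lower and upper bounds of Sec. 3, and Appendix E proves Theorem 4.1. We write $\Pi_W$ for the orthogonal projector onto a subspace $W$.

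## A. Proof on Characters and Lines

*Proof of Lemma 2.1.* (i) Let $\hat f$ and $\hat g$ denote coefficients in the plane-wave bases. Expanding $g$ gives the Fourier slice formula
$$\langle f,g\circ\theta\rangle=\sum_{v\ne0}\hat f(v\boldsymbol a)\,\overline{\hat g(v)}\,e(vb).\tag{5}$$
Insert (5) into the left side of (3) and average over $b$. Then use that $\boldsymbol a\mapsto v\boldsymbol a$ permutes the nonzero vectors.

(ii) The basis and eigenvector assertions follow from orthogonality of characters. Ridges with different $\xi$ have disjoint Fourier supports, so it remains to compare $\mathcal B_c$ and $\mathcal B_{c'}$ for $c\ne c'$.

Gauss and Jacobi sums of nontrivial characters have modulus at most $\sqrt P$. Hence two elements that are not spikes have inner product of modulus at most $\sqrt P/(P-1)$. The inner product of any $\psi\in L_1$ with the spike at $c$ is $\psi(c)/\sqrt{P-1}$, which gives the same bound in the remaining cases. Finally, $P/(P-1)^2\le3/P$.

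(iii) Grouping frequencies by direction gives an orthogonal decomposition
$$\varphi=\sum_{\xi\in\Xi}\varphi^\xi\circ\xi,\qquad\varphi^\xi\in L_1,\qquad\langle\varphi,r\circ h\circ\xi\rangle=\langle\varphi^\xi,U_hr\rangle.\tag{6}$$
By (ii) and Parseval's identity on $H_c$,
$$p_{\varphi,r}(\Lambda)=\frac{|H_c|}{P}\sum_{\psi\in\mathcal B_c}|\langle\varphi^\xi,\psi\rangle|^2\,|\langle r\circ h_0,\psi\rangle|^2 .$$
Each of the two factors sums to at most one over $\psi$. Also, $\psi\circ h_0^{-1}$ belongs to $\mathcal B_{h_0(c)}$ up to a phase. This proves both bounds. ∎

## B. Proof on Line Uncertainty Principle

We use the following result of Petridis et al. (2022; Theorem 2.1 of the arXiv version), which rests on the point–plane incidence bound of Rudnev (2018).

> Let $B\subseteq G$ have at most $M$ points on any line and at most $m$ on any vertical line, with $m|B|\le P^2$. Then $h_1^{-1}h_2=h_3^{-1}h_4$ has at most $C(m^{1/2}|B|^{5/2}+M|B|^2)$ solutions in $B^4$.

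For $w:G\to\mathbb C$, define
$$\mathsf E(w)=\sum_{k\in G}\Big|\sum_{h'h^{-1}=k}\overline{w(h)}\,w(h')\Big|^2 .$$
Up to a constant factor, $\mathsf E(w)^{1/4}$ is the Schatten $4$-norm of convolution by $w$, so it is a norm. Rearranging the group equation shows that $\mathsf E(\mathbf 1_B)$ is the number of solutions above. Since $\ell(B)\le|B|$, we obtain
$$\mathsf E(\mathbf 1_B)\le C\,\ell(B)^{1/2}|B|^{5/2}\qquad\text{if }\ \ell(B)|B|\le P^2.\tag{7}$$
We pass from this estimate to an operator norm using the large dimension of the representation, in the manner of Sarnak & Xue (1991) and Bourgain & Gamburd (2008).

*Proof of Theorem 2.2.* By (6), $p_{\varphi,r}$ is a mixture of one-dimensional ridgelet distributions with weights $\|\varphi^\xi\|^2$. It therefore suffices to treat $D=1$ and $\Theta=G$. Write $\rho=p_{\varphi,r}(A)$ and $\ell=\ell(A)$. We may assume $\rho>0$ and $\ell|A|\le P^2$.

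Put $V(h)=\langle\varphi,U_hr\rangle$ and $X=\sum_{h\in A}V(h)U_h$, an operator on $L_1$. Since $\langle\varphi,Xr\rangle=\sum_{h\in A}|V(h)|^2=\rho P$, we have $\|X\|_{\mathrm{op}}\ge\rho P$.

By (3), the matrix entries of $P^{-1/2}U_h$ are orthonormal functions of $h$ under counting measure. Bessel's inequality gives $\|\sum_k y(k)U_k\|_{\mathrm{HS}}^2\le P\sum_k|y(k)|^2$ for every $y:G\to\mathbb C$. Apply this to $X^*X$, using $U_h^*U_{h'}=U_{h'h^{-1}}$:
$$(\rho P)^4\le\|X^*X\|_{\mathrm{HS}}^2\le P\,\mathsf E(|V|\mathbf 1_A).\tag{8}$$

The level set $A_t=\{h\in A:|V(h)|>t\}$ has size at most $\min\{|A|,\rho P/t^2\}$. The triangle inequality and (7) yield
$$\mathsf E(|V|\mathbf 1_A)^{1/4}\le\int_0^\infty\mathsf E(\mathbf 1_{A_t})^{1/4}\,dt\le C\ell^{1/8}\int_0^\infty\min\{|A|,\rho P/t^2\}^{5/8}\,dt .$$
Splitting at $t=(\rho P/|A|)^{1/2}$ shows that the last integral equals $5(\rho P)^{1/2}|A|^{1/8}$. Substitution in (8) gives $(\rho P)^2\le CP(\ell|A|)^{1/2}$, which is the claim. ∎

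*Proof of Theorem 2.3.* For $0<s<1$, let
$$A_s=\{\theta\in\Omega:|\langle\varphi,r\circ\theta\rangle|^2>s\},\qquad\rho_s=s|A_s|/P .$$
The hypothesis gives $\ell(A_s)\le P\nu/s$, so $|A_s|\ell(A_s)/P^2\le\rho_s\nu/s^2$.

We apply Theorem 2.2 twice. For the pair $(\varphi,r)$, it gives
$$\rho_s\le p_{\varphi,r}(A_s)\le C(\rho_s\nu/s^2)^{1/4},$$
and hence $\rho_s\le C(\nu/s^2)^{1/3}$. For the pair $(u,g)$, it then gives $p_{u,g}(A_s)\le C(\nu/s^2)^{1/3}$. The left side of (4) equals $\int_0^1p_{u,g}(A_s)\,ds$, and $\int_0^1s^{-2/3}\,ds=3$. ∎

## C. Proof on Barrier for Ridgelet Sampling

*Proof of Theorem 3.1.* We may assume $N\le n^{1/10}$, since the claim is otherwise trivial.

**Step 1: removing characters from the target.** Start with $S=\emptyset$, and let $u=f-\Pi_{\operatorname{span}S}f$. While some character ridge has squared correlation greater than $1/n$ with $u$, add it to $S$ and update $u$. Each addition lowers $\|u\|^2$ by more than $1/n$, so at most $n$ additions occur. At the end,
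$$\sigma_n(f)\le\|u\|^2=\langle f,u\rangle\le1,\qquad|\langle u,\psi\circ\xi\rangle|^2\le1/n\ \text{ for every character ridge}.\tag{9}$$
For every $y\in L_D$, expanding $\|f-y-u\|^2\ge0$ gives
$$\|f-y\|^2\ge\|u\|^2-2|\langle y,u\rangle|.\tag{10}$$

Let $W$ be the span of the sampled neurons. Taking $y=\Pi_Wf$ gives $\mathcal L\ge\sigma_n(f)-2\|\Pi_Wu\|$. By Jensen's inequality, it suffices to prove
$$\mathbb E\|\Pi_Wu\|^2\le CKN^2n^{-1/5}.\tag{11}$$

**Step 2: draws away from heavy lines.** Set $\nu=n^{-3/5}$. For each $j$, repeatedly remove from $\Theta$ a line whose remaining $p_{\varphi_j,r_j}$-mass exceeds $\nu$. At most $1/\nu$ lines are removed. The remaining set $\Omega_j$ satisfies the hypothesis of Theorem 2.3.

Call draw $j$ *diffuse* if it lands in $\Omega_j$, and *aligned* if it lands on a removed line. Let $W_0$ be the span of the aligned neurons. For $j\ge1$, let $W_j$ be the span of the aligned neurons with index different from $j$ and the diffuse neurons with index less than $j$. Then $W_j$ is independent of draw $j$ and has dimension at most $N-1$.

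We obtain $W$ from $W_0$ by adding the diffuse neurons in order. If draw $j$ is diffuse, its neuron $z=g\circ\theta_j$ is added to $W_j$. Put $u_j=u-\Pi_{W_j}u$. When $z\notin W_j$, the squared projection of $u$ increases by
$$\frac{|\langle u_j,z\rangle|^2}{1-\|\Pi_{W_j}z\|^2},$$
and the increase never exceeds one. Considering whether $\|\Pi_{W_j}z\|^2\le1/2$, we see that it is always at most
$$2|\langle u_j,z\rangle|^2+2\|\Pi_{W_j}z\|^2 .$$

This expression is twice a sum of at most $N$ squared correlations of $z$ with vectors of norm at most one. Those vectors are determined by the other draws. Condition on the other draws and apply Theorem 2.3 to each term, using $q_j\le Kp_{\varphi_j,r_j}$. Summing over $j$ gives
$$\mathbb E\|\Pi_Wu\|^2\le\mathbb E\|\Pi_{W_0}u\|^2+CKN^2\nu^{1/3}.\tag{12}$$

**Step 3: covering the aligned draws by uniform samples.** Put $R=\lceil n^{4/5}/N\rceil$. Fix $j$, let $\Lambda_1,\dots,\Lambda_m$ be its removed lines, and let $\pi$ be the probability that draw $j$ is aligned. If $\pi=0$, nothing is needed for this draw.

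Otherwise, generate $R$ independent proposals. Each chooses $i\in\{1,\dots,m\}$ uniformly and then $\theta\in\Lambda_i$ uniformly. Reject the proposal unless $i$ is the least index with $\theta\in\Lambda_i$. If it is, accept with probability $q_j(\theta)|\Lambda_i|/K$, which is at most one by (1). A given aligned node $\theta$ is then proposed and accepted with probability $q_j(\theta)/(Km)$.

Realize draw $j$ by tossing an independent coin with heads probability $\pi$. On heads, return the first accepted proposal. If there is none, declare a failure and return a fresh sample from the aligned conditional law. On tails, sample from the complementary conditional law.

This procedure has the correct law, and its failure probability is
$$\pi\Big(1-\frac{\pi}{Km}\Big)^R\le\frac{Km}{R}.$$
Carry it out independently for all $j$, and let $Z$ be the span of all proposed neurons. Unless a failure occurs, $W_0\subseteq Z$. Therefore
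$$\mathbb E\|\Pi_{W_0}u\|^2\le\mathbb E\|\Pi_Zu\|^2+\frac{NK}{\nu R}\le\mathbb E\|\Pi_Zu\|^2+KN^2n^{-1/5}.\tag{13}$$

**Step 4: symmetry of the uniform samples.** Condition on the lines chosen for the proposals. The proposals are now independent and uniform on their lines. Their number $d$ is at most $NR\le2n^{4/5}$.

Group the proposals by the axis $\alpha=(\xi,c)$ of their chosen line. Let $d_\alpha$ be the size of a group, and let $Q_\alpha$ project onto the span of its neurons. The range of $Q_\alpha$ lies in the space of mean-zero functions of $\xi$, which we identify with $L_1$.

Applying one $U_h$, with $h\in H_c$, to all neurons in the group preserves their joint law. Hence $\mathbb EQ_\alpha$ commutes with every such $U_h$. By Lemma 2.1(ii), it is diagonal in $\mathcal B_c$. Its diagonal entries are nonnegative and sum to at most $d_\alpha$. By (9), independence of the groups, and Lemma 2.1(ii),
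$$\mathbb E\|Q_\alpha u\|^2\le\frac{d_\alpha}{n},\qquad\mathbb E\operatorname{Tr}(Q_\alpha Q_{\alpha'})\le\mu^2d_\alpha d_{\alpha'}\quad(\alpha\ne\alpha').$$

Choose an orthonormal basis for the range of each $Q_\alpha$. The concatenation of these bases spans $Z$ and has Gram matrix $I+Y$, where $\|Y\|_{\mathrm{HS}}^2=\sum_{\alpha\ne\alpha'}\operatorname{Tr}(Q_\alpha Q_{\alpha'})$.

If $\|Y\|_{\mathrm{HS}}\le1/2$, the least eigenvalue of this Gram matrix is at least $1/2$, so $\|\Pi_Zu\|^2\le2\sum_\alpha\|Q_\alpha u\|^2$. Otherwise, $\|\Pi_Zu\|^2\le1\le4\|Y\|_{\mathrm{HS}}^2$. Since $P\ge n^2$,
$$\mathbb E\|\Pi_Zu\|^2\le\frac{2d}{n}+\frac{12d^2}{P}\le Cn^{-1/5}.\tag{14}$$
Combining (12)–(14) proves (11).

Under the additional hypothesis on the $r_j$, Lemma 2.1(iii) bounds the mass of every nonvertical line by $1/n\le\nu$. Only vertical lines are then removed in Step 2. Step 4 consequently uses the correlation bound in (9) only for plane waves. Running Step 1 with plane waves alone gives the assertion for $\sigma_n^+$. ∎

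## D. Proof on Upper Bounds and Classification

We first record a form of Maurey's sampling argument (see Barron, 1993). For $k:\Theta\to\mathbb C$, put
$$y_k=\frac1P\sum_\theta k(\theta)\langle f,g\circ\theta\rangle\,g\circ\theta,\qquad\|k\|_*^2=\frac1P\sum_\theta|k(\theta)|^2 .$$
For a $K$-optimized sampler, assign to a sampled node $\theta$ the weight $k(\theta)\langle f,g\circ\theta\rangle/(PNq(\theta))$. The resulting network has mean $y_k$. Its variance is at most $\mathbb E\sum_j|w_j|^2$, which is at most $K\|k\|_*^2/N$ because $q\ge p_{f,g}/K$. Thus
$$\mathbb E\,\mathcal L\le\|f-y_k\|^2+K\|k\|_*^2/N.\tag{15}$$
The same weights prove (15) for $\mathcal L_\lambda$, with $(1+\lambda)K$ in place of $K$.

*Proof of Theorem 3.2(a).* Let $S_f$ and $S_g$ be frequency sets attaining $\sigma_n^+(f)$ and $\sigma_n^+(g)$. Let $A$ consist of the nodes with $\boldsymbol a\in\{v^{-1}\boldsymbol z:\boldsymbol z\in S_f,\ v\in S_g\}$ and arbitrary $b$. Then $|A|\le n^2P$, and (5) gives
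$$p_{f,g}(A)\ge(1-\sigma_n^+(f))(1-\sigma_n^+(g)).$$

Take $k=\mathbf 1_A$, so that $\|k\|_*^2\le n^2$. By (3), the map $f\mapsto(\langle f,g\circ\theta\rangle)_\theta$ is an isometry for $\|\cdot\|_*$. Its adjoint is therefore a contraction and a left inverse. Hence
$$\|f-y_k\|^2\le p_{f,g}(\Theta\setminus A)\le\sigma_n^+(f)+\sigma_n^+(g).$$
Now apply (15). ∎

*Proof of Theorem 3.2(b).* We use only nodes $h\circ\theta_*$ with $h\in G$. Composition with $\theta_*$ is an isometry, so we may take $D=1$ and $f=g$. Put
$$\epsilon=(Kn^4/N+n^6\mu)^{1/3},\qquad\kappa=\epsilon/n,\qquad g_\psi=\langle g,\psi\rangle .$$
We may assume $\epsilon\le1$, and then $n^2\mu\le\epsilon$.

Let $S$ attain $\sigma_n(g)$, and write $S_c=S\cap\mathcal B_c$ and $n_c=|S_c|$. Below, $c$ ranges over the values with $n_c>0$. Define
$$a_c=\sum_{\psi\in S_c}|g_\psi|^2,\qquad A_c=\kappa+\max_{S'\subseteq\mathcal B_c,\ |S'|\le n_c^2}\ \sum_{\psi\in S'}|g_\psi|^2 .$$
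By Lemma 2.1(ii), the Gram matrix of $m$ distinct ridges is within $m\mu$ of the identity in operator norm. Since $\sum_cn_c^2\le n^2$,
$$\sum_ca_c\ge(1-\epsilon)(1-\sigma_n(g)),\qquad\sum_cA_c\le1+2\epsilon.\tag{16}$$

Let $X_c=\{\omega_{\psi'}\overline{\omega_\psi}:\psi,\psi'\in S_c\}$, a set of at most $n_c^2$ characters of $H_c$. Take $k=\sum_ck_c$, where $k_c$ vanishes outside $H_c$ and
$$k_c(h)=\frac{P}{|H_c|A_c}\sum_{\omega\in X_c}\omega(h),\qquad h\in H_c .$$
Parseval's identity gives $\|k_c\|_*^2\le2n_c^2/\kappa^2$. By the triangle inequality, $\|k\|_*^2\le2n^4/\epsilon^2$. The last term of (15) is therefore at most $2\epsilon$.

For $h\in H_c$, we have $\langle g,U_hg\rangle=\sum_{\psi'\in\mathcal B_c}|g_{\psi'}|^2\,\overline{\omega_{\psi'}(h)}$. Orthogonality of characters gives
$$y_k=\sum_c\sum_{\psi\in\mathcal B_c}t_\psi g_\psi\,\psi,\qquad t_\psi=\frac1{A_c}\sum_{\psi'\in\mathcal B_c:\ \omega_{\psi'}\overline{\omega_\psi}\in X_c}|g_{\psi'}|^2 .$$
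The multipliers have three properties:

- $0\le t_\psi\le1$, because the defining sum has at most $n_c^2$ terms.
- $t_\psi\ge a_c/A_c$ for $\psi\in S_c$, because every $\psi'\in S_c$ contributes.
- $\sum_c\sum_\psi t_\psi\le n^2/\kappa$, because each $\psi'\in\mathcal B_c$ contributes to at most $n_c^2$ multipliers.

Put $s=\langle g,y_k\rangle=\sum_c\sum_\psi t_\psi|g_\psi|^2$. The first and third properties, with Lemma 2.1(ii), give
$$\|y_k\|^2\le s+\mu(n^2/\kappa)^2\le s+\epsilon .$$
The second property, Cauchy–Schwarz and (16) give
$$s\ge\sum_c\frac{a_c^2}{A_c}\ge\frac{(\sum_ca_c)^2}{\sum_cA_c}\ge1-2\sigma_n(g)-4\epsilon .$$
Hence $\|g-y_k\|^2\le1-s+\epsilon\le2\sigma_n(g)+5\epsilon$. By (15), $\mathbb E\,\mathcal L\le2\sigma_n(g)+7\epsilon$. ∎

*Proof of Corollary 3.3.* Statement 1 is a special case of statement 2. Statement 3 implies statement 1 by Theorem 3.2(b), with $N=\lceil n^4/\epsilon^3\rceil$ and a rescaling of $\epsilon$.

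For the remaining implication, note that $\sigma_n(g\circ\theta)=\sigma_n(g)$. Indeed, ridges in other directions are orthogonal to every function of $\theta$, and $G$ permutes the one-dimensional ridges up to phases. Given statement 2, take $n=\lceil(CN\sqrt K/\epsilon)^{10}\rceil$. This is polylogarithmic, and so is at most $\sqrt P$ for large $P$. Theorem 3.1 gives $\sigma_n(g_P)\le2\epsilon$. ∎

## E. Proof on Adaptive Sampling and Other Quantum Transforms

*Proof of Theorem 4.1.* Choose $u$ as in (9). Apply (10) to $y=\sum_jw_j\,g\circ\theta_j$, add the penalty, and complete the square in each $|w_j|$. This gives
$$\mathcal L_\lambda\ge\sigma_n(f)-\frac1\lambda\sum_j|\langle u,g\circ\theta_j\rangle|^2 .\tag{17}$$
By Lemma 2.1(iii), every line has $p_{u,g}$-mass at most $1/n$. Theorem 2.3, with its two pairs exchanged, gives
$$\sum_\theta p_{\varphi,r}(\theta)\,|\langle u,g\circ\theta\rangle|^2\le Cn^{-1/3}\qquad\text{whenever }\|\varphi\|,\|r\|\le1.\tag{18}$$
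Applying (18) conditionally on the past proves (a).

For (b), inequality (17) holds with $u\circ T$ in place of $u$. It suffices to show, for each measurement, that
$$\mathbb E|\langle u\circ T,g\circ\theta_j\rangle|^2\le Cn^{-1/3}.\tag{19}$$
We use the standard reduction to covariant measurements (Holevo, 1982). Compress the measurement effects to $L_D$. This gives operators $E_\theta\succeq0$ with $\sum_\theta E_\theta\preceq I$. Write $U_Tf=f\circ T$, and define
$$F_\theta=\mathbb E_T\big[U_T^*E_{\theta\circ T}U_T\big].$$
The left side of (19) equals $\sum_\theta\langle F_\theta f,f\rangle\,|\langle u,g\circ\theta\rangle|^2$.

A change of variable in the average shows that $F_{\theta\circ T}=U_TF_\theta U_T^*$ for every invertible affine $T$. These maps act transitively on the $P(P^D-1)$ nodes. Since $\sum_\theta F_\theta\preceq I$ and $\dim L_D=P^D-1$, it follows that $\operatorname{Tr}F_\theta\le1/P$.

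Take $\theta_0(\boldsymbol x)=x_1$. The operator $F_{\theta_0}$ commutes with translations of $(x_2,\dots,x_D)$. It therefore preserves their fixed space $M=\{r\circ\theta_0:r\in L_1\}$, and also $M^\perp$. On $M$, its spectral decomposition has the form
$$\frac1P\sum_it_i\,(r_i\circ\theta_0)(r_i\circ\theta_0)^*,\qquad\|r_i\|=1,\quad t_i\ge0,\quad\sum_it_i\le1 .$$

Every eigenspace of $F_{\theta_0}$ in $M^\perp$ contains a joint eigenvector of these translations, with a nontrivial character. The operator also commutes with multiplication of $(x_2,\dots,x_D)$ by nonzero scalars. These scalings produce $P-1$ vectors in the same eigenspace with distinct translation characters. Each eigenvalue on $M^\perp$ thus has multiplicity at least $P-1$, and so is at most $1/(P(P-1))$. For $D=1$, the space $M^\perp$ is zero.

By covariance, every node satisfies
$$\langle F_\theta f,f\rangle\le\sum_it_i\,p_{f,r_i}(\theta)+\frac1{P(P-1)}.$$
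Multiply by $|\langle u,g\circ\theta\rangle|^2$ and sum over $\theta$. Equations (18) and (3) bound the result by $Cn^{-1/3}+1/(P-1)$. Since $n\le\sqrt P$, this proves (19). ∎
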